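# The Cost of One-Bit Quantization with Adaptive Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive thresholds are known to improve one-bit compressed sensing for particular signal models. This paper determines how much one-bit quantization can cost in general. Suppose that a symmetric convex signal class can be recovered to a given accuracy, in an arbitrary norm, from $m$ unquantized linear measurements, and can be described to that accuracy by $H$ bits. We show that
$$H+\tfrac m2\log_2\min\{m,\ln(m/\delta)\}+O(m)$$
comparisons of a fixed measurement vector with adaptive thresholds give nearly the same accuracy, with failure probability $\delta$. The second term is optimal in the worst case, including the constant $1/2$, for every $\delta\in[0,1/2]$ and even if the measurement vectors are adaptive too. The excess over the entropy is therefore about $\frac12\log m$ bits per measurement with deterministic thresholds, and about $\frac12\log\log m$ with dithered ones. We also show that the full deterministic excess can be necessary for Euclidean error, on a class whose entropy is only polylogarithmic in $m$.

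## I. Introduction

Compressed sensing recovers a structured signal $x\in\mathbb R^n$ from a few linear measurements $y=Ax$, where $A\in\mathbb R^{m\times n}$ [1], [2]. A digital system must quantize these measurements. The simplest quantizer is a comparator, which returns $\operatorname{sign}(y_i-\tau)$. Recovery with $\tau=0$ was introduced in [3] and analyzed in [4], and random thresholds were used in [5] to recover the magnitude as well. When the thresholds are fixed in advance, the error decays only polynomially in the number of bits.

Several works choose the thresholds by feedback. Kamilov et al. [6] proposed a Bayesian rule. Fang, Shen and Li [7] proved that one-bit data determine a sparse signal accurately if the thresholds lie close to $y$ and deviate from it with random signs. They proposed to hold $y$ fixed and compare it repeatedly with updated thresholds. They expected this architecture to match multi-bit quantization, but did not bound the number of comparisons. Baraniuk et al. [8] recovered all $K$-sparse signals to accuracy $\epsilon$ with $O(K\log(n/K)\log(1/\epsilon))$ comparisons.

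Other work compares simple quantizers with ideal encoders. Candès and Romberg [9] did so for random measurements of $\ell_p$ balls. Ziv [10] showed that, under squared error, dithered scalar quantization with entropy coding loses only a constant number of bits per sample. Multidimensional binary search [11] locates a point of the Euclidean ball in $\mathbb R^m$ with $O(m\log(m/\epsilon))$ cuts. For general classes and norms, entropy numbers characterize noisy *nonlinear* measurements [12]. A comparator, however, is linear and binary at once. These results do not say how much the two restrictions cost when they are imposed together.

In this paper we answer that question for symmetric convex classes and arbitrary norms. We show that the architecture of [7] can emulate any unquantized linear sensing scheme, using its decoder as a black box. We find the worst-case excess over the entropy, with its leading constant, as a function of the failure probability. The upper bound combines dithering as in [10] with alphabetic codes [13] and a recent mean-width theorem [14], [15]. The lower bounds use Gluskin's method of random polytopes and nets [16], together with Santaló-type inequalities [17].

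Section II formulates the problem, and Section III states the results. Sections IV–VI contain the proofs. Section VII returns to sparse signals, and Section VIII concludes.

## II. Problem Formulation

A *signal class* is an origin-symmetric convex body $\mathcal T\subset\mathbb R^n$. Errors are measured in a norm $\|\cdot\|$ with unit ball $\mathcal B$. We write $\log$ for $\log_2$, and $N(\mathcal S,\mathcal U)$ for the least number of translates of $\mathcal U$ that cover $\mathcal S$.

A *one-bit scheme* with $Q$ comparisons observes
$$b_t=\operatorname{sign}(f_t^Tx-\tau_t),\qquad t=1,\dots,Q,$$
where $\operatorname{sign}(0)=-1$. Both $f_t$ and $\tau_t$ may depend on the earlier bits and on a random seed. The estimate $\hat x$ is a function of the bits and the seed. Let $Q_\delta(\epsilon)$ be the least $Q$ for which some scheme satisfies
$$\Pr(\|\hat x-x\|>\epsilon)\le\delta\quad\text{for every }x\in\mathcal T .$$
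For $\delta=0$ we require the scheme to be deterministic.

There are two natural benchmarks.

- An unrestricted encoder needs $H(\epsilon)=\log N(\mathcal T,\epsilon\mathcal B)$ bits.
- Call a matrix $A$ *$\epsilon$-accurate* if some decoder $\Delta$ satisfies $\|\Delta(Ax)-x\|\le\epsilon$ on $\mathcal T$. Let $m(\epsilon)$ be the least number of rows of such a matrix. No stability of $\Delta$ is assumed.

Both benchmarks are obstructions:
$$Q_0(\epsilon)\ge\max\{H(\epsilon),\,m(2\epsilon)\}. \tag{1}$$
The first bound holds because a scheme has at most $2^Q$ outputs. The second is the usual zero-information argument [18]. Let the rows of $F$ be the vectors $f_t^T$ used when $x=0$. If $h\in\mathcal T\cap\ker F$, then $h$ and $-h$ give the same bits, so $\|h\|\le\epsilon$. Two signals with the same image under $F$ are therefore within $2\epsilon$ of each other.

Throughout, $c,C,C_0,\dots$ are positive absolute constants, and $B_1^m,B_2^m$ are the $\ell_1$ and $\ell_2$ unit balls. We put $\omega_m=\operatorname{vol}B_2^m$, so that $\omega_m^{1/m}\asymp m^{-1/2}$. For symmetric convex bodies $\mathcal U'\subset\mathcal U\subset\mathbb R^m$ we use the volumetric bound and Santaló's inequality,
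$$N(\mathcal U,\mathcal U')\le 3^m\frac{\operatorname{vol}\mathcal U}{\operatorname{vol}\mathcal U'},\qquad \operatorname{vol}\mathcal U\cdot\operatorname{vol}\mathcal U^\circ\le\omega_m^2, \tag{2}$$
where $\mathcal U^\circ$ is the polar body. See [19] for these and the other standard facts of convex geometry used below.

## III. One-Bit Quantization Design: Analysis

For $0\le\delta\le1/2$, define
$$p=p(m,\delta)=\min\{m,\ \ln(m/\delta)\}.$$

**Theorem 1.** *Fix any signal class and any norm. Let $A\in\mathbb R^{m\times n}$ be $\epsilon$-accurate and of rank $m$, and let $0<\eta\le1$ and $0\le\delta\le1/2$. There is an invertible matrix $M\in\mathbb R^{m\times m}$ with the following property. Using at most*
$$H(\epsilon)+\frac m2\log p+m\log\frac C\eta \tag{3}$$
*comparisons of entries of the fixed vector $y=MAx$ with adaptive thresholds, one obtains $\|\hat x-x\|\le(1+\eta)\epsilon$ with probability at least $1-\delta$, for every $x\in\mathcal T$. The only randomness is a dither added to the thresholds, and none is used when $\delta=0$.*

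The middle term of (3) is necessary, even for fully adaptive schemes.

**Theorem 2.** *Let $m$ be sufficiently large, $0\le\delta\le1/2$ and $\epsilon\ge1/m$. Let $G\in\mathbb R^{N\times m}$ have independent standard Gaussian entries, where $N=\lceil m\ln^3m\rceil$. Take $\mathcal T=B_2^m$ and $\|x\|=\|Gx\|_\infty$. With probability at least $1-e^{-m}$ over $G$,*
$$Q_\delta(\epsilon)\ge m\log\frac1\epsilon+\frac m2\log p-Cm, \tag{4}$$
*while for all $0<\epsilon'\le1$,*
$$H(\epsilon')\le m\log\frac1{\epsilon'}+\frac m2\log\ln\ln m+Cm. \tag{5}$$

Let $\Gamma(m,\delta)$ be the supremum of $Q_\delta(2\epsilon)-H(\epsilon)$ over all dimensions, classes, norms and accuracies with $m(\epsilon)\le m$. This is the worst-case cost of one-bit quantization.

**Corollary 1.** *As $m\to\infty$, uniformly in $0\le\delta\le1/2$,*
$$\Gamma(m,\delta)=\Big(\frac12+o(1)\Big)\,m\log\min\{m,\ \ln(m/\delta)\}.$$

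*Proof.* Theorem 1 with $\eta=1$ gives the upper bound. In Theorem 2 the identity matrix shows that $m(1)\le m$. Taking $\epsilon=2$ and $\epsilon'=1$ gives $\Gamma\ge\frac m2\log(p/\ln\ln m)-Cm$. It remains to note that $p\ge\ln m$. ∎

For deterministic schemes the same cost arises in the Euclidean norm, and it can far exceed the entropy.

**Theorem 3.** *Let $m$ be sufficiently large, $n=m^4$ and $\epsilon=1/\ln m$. There is a signal class $\mathcal T\subset(1+\epsilon)B_2^n$ for which, in the Euclidean norm,*
$$H(\epsilon)\le C\ln^3m,\qquad m(\epsilon)\le m,\qquad Q_0(1-\epsilon)\ge\frac m2\log m-3m\log\ln m .$$

*Remark 1:* By (1) and Theorem 1, entropy and unquantized complexity determine $Q_0$ for every class, up to a logarithmic factor and a constant change of accuracy. In particular, a fully adaptive deterministic scheme with $Q$ comparisons and error $\epsilon$ can be replaced by one that adapts only its thresholds. The replacement has error $3\epsilon$ and uses at most $\frac Q2\log p(Q,\delta)+O(Q)$ comparisons.

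*Remark 2:* Corollary 1 measures the value of randomizing the thresholds. If $\delta$ is constant or polynomially small in $m$, dither lowers the excess per measurement from about $\frac12\log m$ to about $\frac12\log\log m$. Random or adaptive measurement vectors cannot lower its leading term further. Thus Ziv's constant loss per sample has no analogue for comparators in general norms.

*Remark 3:* On the class in Theorem 3, the estimate $\hat x=0$ has error at most $1+\epsilon$. For any fixed $\gamma>0$, a deterministic scheme with $(\frac12-\gamma)m\log m$ comparisons does essentially no better. By Theorem 1, $\frac12m\log m+O(m)$ comparisons already give error $o(1)$.

## IV. Proof of Theorem 1

We first show that thresholds can carry out entropy coding at a cost of two bits per measurement.

**Lemma 1.** *Let $\mathcal Z\subset\mathbb Z^m$ be finite. An unknown $k\in\mathcal Z$ can be identified by at most $\log|\mathcal Z|+2m$ adaptive questions of the form "is $k_i\le t$?", with $t\in\mathbb Z$.*

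*Proof.* Given positive weights $w_1,\dots,w_s$ with sum $W$, there is an ordered binary tree whose $j$th leaf has depth at most $\log(W/w_j)+2$ [13]. Determine $k_1,\dots,k_m$ in turn. At step $i$, weight each possible value of $k_i$ by the number of points of $\mathcal Z$ that have this value and the known prefix. Let $n_i$ be the number of points that agree with $k$ in the first $i$ entries. Step $i$ costs at most $\log(n_{i-1}/n_i)+2$ questions, and the sum telescopes. ∎

Next we choose the quantization cell.

**Lemma 2.** *For every symmetric convex body $\mathcal U\subset\mathbb R^m$ and $0\le\delta\le1/2$, there is an invertible $S$ such that $\Pi=S[-\frac12,\frac12]^m$ satisfies*
$$\operatorname{vol}(\Pi\cap\mathcal U)\ge(1-\delta)\operatorname{vol}\Pi,\qquad \operatorname{vol}\Pi\ge(c/\sqrt p)^m\operatorname{vol}\mathcal U .$$
*For $\delta=0$ we have $\Pi\subset\mathcal U$.*

*Proof.* The statement is invariant under invertible linear maps. In John's position, $B_2^m\subset\mathcal U$ and $\operatorname{vol}\mathcal U\le2^m$, by Ball's theorem [20]. The cube $[-m^{-1/2},m^{-1/2}]^m$ then settles the case $p=m$, and also the case of bounded $m$.

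Now let $p=\ln(m/\delta)$ with $m$ large. We use the following theorem [14], [15]. Every convex body $\mathcal L\subset\mathbb R^m$ has a linear image of the same volume whose support function has spherical average at most
$$C\sqrt{\ln(em)}\,(\operatorname{vol}\mathcal L/\omega_m)^{1/m}.$$
Apply it to $\mathcal U^\circ$ and use (2). We may then assume that
$$\operatorname{vol}\mathcal U=1,\qquad E\|g\|_{\mathcal U}=E\max_{u\in\mathcal U^\circ}u^Tg\le C\sqrt{\ln m}, \tag{6}$$
where $g$ is a standard Gaussian vector.

By (6), $\mathcal U^\circ\subset C\sqrt{\ln m}\,B_2^m$. Sudakov's inequality gives $\ln N(\mathcal U^\circ,rB_2^m)\le Cr^{-2}\ln m$. Hence, for an absolute constant $r$, at most $\sqrt m$ balls of radius $r$ cover $\mathcal U^\circ$. Let $P$ be the orthogonal projection onto the span of their centers, and put
$$R=(I-P)+(\ln m)^{-1/2}P .$$
Then $\det R\ge(\ln m)^{-\sqrt m/2}\ge c^m$, and $\|Ru\|_2\le C$ for all $u\in\mathcal U^\circ$. Consequently $\psi(z)=\|Rz\|_{\mathcal U}$ is $C$-Lipschitz.

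Let $\xi$ be uniform on $[-\frac12,\frac12]^m$. The contraction principle and Jensen's inequality give $E\psi(\xi)\le E\psi(g)$. Since $R^2\preceq I$, we also have $E\psi(g)\le E\|g\|_{\mathcal U}$. The vector $\xi$ is distributed as a $1$-Lipschitz image of $g$, obtained by applying the normal distribution function entrywise and centering. By Gaussian concentration, with probability at least $1-\delta$,
$$\psi(\xi)\le C\sqrt{\ln m}+C\sqrt{\ln(1/\delta)}\le C_0\sqrt p .$$
Take $S=R/(C_0\sqrt p)$. ∎

This is our only use of [14], [15]. The classical mean-width bound [19] has $\ln m$ in place of $\sqrt{\ln m}$. With it, the same proof adds $\frac m2\log\ln m$ to (3), which leaves the order of $\Gamma$ unchanged.

We now construct the scheme. Put
$$\mathcal D=2(\mathcal T\cap\epsilon\mathcal B),\qquad \mathcal U=A\mathcal D,\qquad\theta=\eta/4 .$$
Take $S$ and $\Pi$ from Lemma 2, and let $M=(\theta S)^{-1}$ and $y=MAx$.

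**Adaptive threshold scheme**

1. Draw $d$ uniformly from $[-\frac12,\frac12]^m$. If $\delta=0$, set $d=0$.
2. Define $k(x)\in\mathbb Z^m$ by $k_i=\lceil y_i+d_i-\frac12\rceil$, and let $\mathcal Z=\{k(x'):x'\in\mathcal T\}$.
3. Identify $k=k(x)$ by Lemma 1. The question "is $k_i\le t$?" is answered by comparing $y_i$ with the threshold $t+\frac12-d_i$.
4. Output $\hat x=(1+2\theta)\,\Delta\big(M^{-1}(k-d)/(1+2\theta)\big)$.

*Number of comparisons.* Two signals in the same translate of $\epsilon\mathcal B$ differ by an element of $\mathcal D$. Hence $N(A\mathcal T,\mathcal U)\le2^{H(\epsilon)}$. By (2) and Lemma 2,
$$N(\mathcal U,\theta\Pi)\le N\big(\mathcal U,\theta(\Pi\cap\mathcal U)\big)\le(C\sqrt p/\eta)^m .$$
The matrix $M$ maps each translate of $\theta\Pi$ to an axis-parallel unit cube, on which the rounding in Step 2 takes at most $2^m$ values. So $|\mathcal Z|\le2^{H(\epsilon)}(C\sqrt p/\eta)^m$ for every $d$, and Lemma 1 gives (3).

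*Accuracy.* The vector $\xi=k-d-y$ lies in $[-\frac12,\frac12]^m$. When $d$ is random, $\xi$ is uniform on this cube for each fixed $x$. Thus $S\xi\in\mathcal U$ with probability at least $1-\delta$, and always when $\delta=0$. On this event,
$$M^{-1}(k-d)=Ax+\theta S\xi=A(x+w)\quad\text{for some }w\in\theta\mathcal D .$$
Here $x+w\in(1+2\theta)\mathcal T$ and $\|w\|\le2\theta\epsilon$. The decoder therefore receives the exact measurements of a point of $\mathcal T$, and
$$\|\hat x-x\|\le(1+2\theta)\epsilon+2\theta\epsilon=(1+\eta)\epsilon .\qquad∎$$

## V. Proof of Theorem 2

### A. Entropy Bound

**Lemma 3.** *Let $a_1,\dots,a_N\in B_2^m$ with $N\ge m$, and let $t=\sqrt{2\ln(2N/m)}$. Then*
$$\operatorname{vol}\{z\in3\sqrt m\,B_2^m:\ |a_i^Tz|\le t\text{ for all }i\}\ge e^{-2m}.$$

*Proof.* By Šidák's inequality [21], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Here that product is at least $(1-\frac m{2N})^N\ge e^{-m}$. The complement of the ball has measure at most $e^{-2m}$, and the Gaussian density is at most $1$. ∎

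Except with probability $Ne^{-2m}$, the rows $g_i^T$ of $G$ satisfy
$$\|g_i\|_2\le3\sqrt m\quad\text{for all }i. \tag{7}$$
Apply Lemma 3 to the vectors $g_i/(3\sqrt m)$, and scale the resulting set by $\epsilon'/(3t\sqrt m)$. This gives $\operatorname{vol}(B_2^m\cap\epsilon'\mathcal B)\ge(c\epsilon'/(t\sqrt m))^m$. Since $t^2\le C\ln\ln m$, (2) yields (5).

### B. Random Slabs Cut Every Large Cell

The quantity $Q_\delta$ is non-increasing in $\delta$, and $p=m$ for all $\delta\le me^{-m}$. We may therefore assume $\delta\ge me^{-m}$. Then $e^{-p}=\delta/m$ and $2\le p\le m$. Put
$$v_0=\big(C_1/\sqrt{pm}\big)^m,$$
where $C_1$ is a sufficiently large constant.

**Lemma 4.** *Let $\mathcal P\subset\mathbb R^m$ be a convex body of volume at least $v_0/10$, and let $g$ be standard Gaussian. With probability at least $1-e^{-m}$, the slab $\{x:|g^Tx|\le3\}$ misses at least a fraction $e^{-p}$ of $\mathcal P$.*

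*Proof.* Let $X$ be uniform on $\mathcal P$, and call $a$ *exceptional* if $\Pr(|a^TX|>3)<e^{-p}$. For such $a$, Borell's lemma gives, for $s\ge1$,
$$\Pr(|a^TX|>3s)\le(2e^{-p})^{(s+1)/2}\le e^{-ps/4}.$$
Integration gives $E|a^TX/3|^p\le1+4^p$. Hence
$$\big(E|a^T(X-EX)|^p\big)^{1/p}\le30 .$$

We now use the Lutwak–Zhang inequality [17]. For $Y$ uniform on a convex body of given volume with the origin in its interior, it states that $\operatorname{vol}\{a:E|a^TY|^p\le1\}$ is largest when the body is a centered Euclidean ball. For the ball of volume $v^m$ and $1\le p\le m$, one has $(E|a^TY|^p)^{1/p}\ge cv\sqrt p\,\|a\|_2$.

Take $Y=X-EX$ and $v^m=\operatorname{vol}\mathcal P$. The exceptional vectors then have volume at most $(C/(v\sqrt{pm}))^m$, which is at most $e^{-m}$ when $C_1$ is large. Their Gaussian measure is no larger. ∎

Fix a convex body $\mathcal P$ with $\operatorname{vol}\mathcal P\ge v_0$. Let $\mathcal P_0=\mathcal P$ and $\mathcal P_i=\mathcal P_{i-1}\cap\{|g_i^Tx|\le3\}$. Call step $i$ *bad* if
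$$\operatorname{vol}\mathcal P_{i-1}\ge\tfrac1{10}\operatorname{vol}\mathcal P\quad\text{and}\quad\operatorname{vol}\mathcal P_i>(1-e^{-p})\operatorname{vol}\mathcal P_{i-1}.$$
Given the earlier rows, Lemma 4 shows that a step is bad with probability at most $e^{-m}$. So, except with probability $2^Ne^{-mN/2}$, fewer than $N/2$ steps are bad. In that case
$$\frac{\operatorname{vol}\{x\in\mathcal P:\|Gx\|_\infty\le3\}}{\operatorname{vol}\mathcal P}\le\max\Big\{\frac1{10},\Big(1-\frac\delta m\Big)^{N/2}\Big\}\le1-1.7\delta . \tag{8}$$
The last step uses $N\ge8m$ and $e^{-4\delta}\le1-1.7\delta$ for $\delta\le1/2$.

The cells of a scheme depend on $G$, so we need (8) for many bodies at once. Cells can be extremely thin, so we normalize them before discretizing.

**Lemma 5.** *Let $m$ be large and $L\ge m$. There is a family $\mathfrak F$ of at most $\exp(CLm\ln m)$ convex bodies with the following property. For every full-dimensional polytope $\mathcal P\subset2mB_2^m$ with at most $L$ facets, there are $\mathcal P'\subset\mathcal P$ and an affine map $\phi$ such that*
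$$\operatorname{vol}\mathcal P'\ge0.9\operatorname{vol}\mathcal P,\qquad\phi(\mathcal P')\in\mathfrak F,\qquad|\det\phi|\ge1,$$
*and $\|\phi(x)-x\|_2\le1/m$ on $\mathcal P'$.*

*Proof.* By John's theorem, $\mathcal P=z+S\mathcal R$ with $S$ positive definite and $B_2^m\subset\mathcal R\subset mB_2^m$. We have $\|z\|_2\le2m$ and $\|S\|_{\rm op}\le2m$. Also $\mathcal R=\{u:h_l^Tu\le1,\ l\le L\}$ with $\|h_l\|_2\le1$.

Let $\rho=m^{-3}$. Round $z$, $S$ and the $h_l$ to points $\tilde z$, $S'$ and $\tilde h_l$ of fixed $\rho$-nets, with $S'$ symmetric. There are at most $\exp(CLm\ln m)$ outcomes. Put $\tilde S=S'+\rho I$, so that $S\preceq\tilde S\preceq S+2\rho I$, and let
$$\tilde{\mathcal R}=\{u\in mB_2^m:\ \tilde h_l^Tu\le1-m\rho,\ l\le L\}.$$
Then $(1-2m\rho)\mathcal R\subset\tilde{\mathcal R}\subset\mathcal R$, and $(1-2m\rho)^m\ge0.9$.

Take $\mathcal P'=z+S\tilde{\mathcal R}$ and $\phi(z+Su)=\tilde z+\tilde Su$. The image $\tilde z+\tilde S\tilde{\mathcal R}$ depends only on the rounded data. Finally, $\det\tilde S\ge\det S$, and points move by at most $\rho+2m\rho\le1/m$. ∎

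### C. Counting the Cells

Take $L=\lceil4m\log m\rceil$. Then $\ln|\mathfrak F|\le Cm^2\ln^2m$, whereas $mN\ge m^2\ln^3m$. By a union bound, with probability at least $1-e^{-m}$, (7) holds and (8) holds for every member of $\mathfrak F$ of volume at least $v_0$. Fix such a $G$.

Consider a scheme with $Q$ comparisons, accuracy $\epsilon$ and failure probability $\delta$. We may assume $Q\le2m\log m$, since otherwise (4) already holds. Draw $x$ uniformly from the cube $[-m^{-1/2},m^{-1/2}]^m\subset\mathcal T$, and fix a seed for which the failure probability is at most $\delta$. The bits divide the cube into at most $2^Q$ convex cells. Their closures are polytopes with at most $Q+2m\le L$ facets.

We claim that the scheme fails on at least a fraction $1.5\delta$ of each cell $\mathcal C$ with $\operatorname{vol}\mathcal C\ge2\epsilon^mv_0$. This is clear if it succeeds nowhere on $\mathcal C$. Otherwise let it succeed at $z\in\mathcal C$. Every successful $x\in\mathcal C$ then satisfies $\|G(x-z)\|_\infty\le2\epsilon$.

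Apply Lemma 5 to $\mathcal P=(\overline{\mathcal C}-z)/\epsilon\subset2mB_2^m$. The body $\phi(\mathcal P')$ has volume at least $v_0$. By (8), at least a fraction $1.7\delta$ of its points $u$ have $\|Gu\|_\infty>3$. By (7), their preimages $u'$ have $\|Gu'\|_\infty>3-3/\sqrt m\ge2$, so they correspond to failures. Since $0.9\cdot1.7>1.5$, the claim follows.

These large cells therefore cover at most two thirds of the cube. The remaining cells give
$$2^Q\cdot2\epsilon^mv_0\ge\tfrac13\,(2/\sqrt m)^m,$$
which is (4). ∎

## VI. Proof of Theorem 3

### A. The Signal Class

Let $\lambda=\epsilon^2/32$ and $\Lambda=8/\lambda=256\ln^2m$. Let $A\in\mathbb R^{m\times n}$ have independent Gaussian entries with mean $0$ and variance $1/m$, and let $a_1,\dots,a_n$ be its columns. By standard Gaussian estimates, with probability $1-o(1)$,
$$|a_i^Ta_j-\mathbf 1_{i=j}|\le\frac\lambda2\ \text{ for all }i,j,\qquad\|A^Ty\|_2\ge\frac12\sqrt{\frac nm}\,\|y\|_2\ \text{ for all }y. \tag{9}$$
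Put $\mathcal V=\{y:\|A^Ty\|_\infty\le1\}$, and let $A^+$ be the pseudoinverse. From (9), and from Lemma 3 applied to the vectors $a_i/2$,
$$\mathcal V\subset2\sqrt m\,B_2^m,\qquad\|A^+y\|_2\le\frac4m\|A^Ty\|_\infty,\qquad\operatorname{vol}\mathcal V\ge\Big(\frac c{\sqrt{\ln m}}\Big)^m. \tag{10}$$
Define
$$\mathcal T=B_1^n+\mathcal W,\qquad\mathcal W=\{w:\ \|w\|_2\le\epsilon/4,\ Aw\in\lambda\mathcal V\}.$$
A signal is thus a compressible vector plus a small tail. The measurements of the tail obey the noise constraint of the Dantzig selector [22].

By Maurey's sampling argument, each point of $B_1^n$ is within $\epsilon/2$ of an average of $\lceil4/\epsilon^2\rceil$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$. Hence $H(\epsilon)\le C\ln^3m$.

Suppose that $x,x'\in\mathcal T$ and $Ax=Ax'$, and let $h$ be the difference of their $B_1^n$ components. Then $\|h\|_1\le2$ and $\|A^TAh\|_\infty\le2\lambda$. By (9), $\|h\|_\infty\le3\lambda$, so $\|h\|_2^2\le6\lambda\le\epsilon^2/4$. Thus $\|x-x'\|_2\le\epsilon$, and $A$ is $\epsilon$-accurate.

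### B. Large Cells Extend Along a Single Constraint

**Lemma 6.** *With probability $1-o(1)$, the following holds for every $\Phi\in\mathbb R^{m^2\times m}$. Suppose that $\mathcal P=\{y:\|\Phi y\|_\infty<1\}$ satisfies*
$$\operatorname{vol}(\mathcal P\cap\mathcal V)\ge(C_2\Lambda/\sqrt m)^m. \tag{11}$$
*Then, for more than $n/2$ indices $i$, there is $u\in\mathcal P$ with*
$$a_i^Tu=\Lambda,\qquad|a_j^Tu|\le1\ \text{ for all }j\ne i. \tag{12}$$

*Proof.* Assume (9). Suppose that some $\Phi$ satisfies (11), and that (12) has no solution for each $i$ in a set $J$ of size at least $n/2$. By scaling, for all $i\in J$ and all $y$,
$$|a_i^Ty|\le\Lambda\max\Big\{\|\Phi y\|_\infty,\ \max_{j\ne i}|a_j^Ty|\Big\}.$$
By duality,
$$a_i=\Phi^T\alpha_i+\sum_{j\ne i}c_{ij}a_j,\qquad\|\alpha_i\|_1+\sum_{j\ne i}|c_{ij}|\le\Lambda .$$

We decouple these relations by a finite form of Rosenthal's lemma [23]. Form $I_0\subset J$ by keeping each index independently with probability $1/(4\Lambda)$. Let $I$ consist of those $i\in I_0$ with $\sum_{j\in I_0\setminus\{i\}}|c_{ij}|\le\frac12$. By Markov's inequality, $E|I|\ge|J|/(8\Lambda)$. Fix an outcome with $|I|\ge n/(16\Lambda)$. Absorbing the terms with $j\in I$ into the left side gives, for all $y$,
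$$\max_{i\in I}|a_i^Ty|\le2\Lambda\max\Big\{\|\Phi y\|_\infty,\ \max_{j\notin I}|a_j^Ty|\Big\}. \tag{13}$$

Next we discretize $\Phi$. For each nonzero row $\varphi^T$, (10) and (11) give
$$m^{-m/2}\le\frac2{\|\varphi\|_2}(4\sqrt m)^{m-1},$$
so $\|\varphi\|_2\le(4m)^m$. Round the rows to a fixed net of mesh $1/(2\sqrt m)$ in the ball of this radius. The resulting matrix $\tilde\Phi$ takes at most $\exp(Cm^4\ln m)$ values. Put
$$\mathcal E=\{y\in2\sqrt m\,B_2^m:\ \|\tilde\Phi y\|_\infty\le2,\ |a_j^Ty|\le1\text{ for }j\notin I\}.$$
Then $\mathcal E\supset\mathcal P\cap\mathcal V$, and $\|\Phi y\|_\infty\le3$ on $\mathcal E$. By (11) and (13),
$$\operatorname{vol}\mathcal E\ge(C_2\Lambda/\sqrt m)^m\quad\text{and}\quad a_i\in6\Lambda\mathcal E^\circ\ \text{ for all }i\in I. \tag{14}$$

It remains to show that (14) is unlikely to hold for any pair $(\tilde\Phi,I)$. Fix a pair and condition only on the columns outside $I$, which determine $\mathcal E$. The remaining columns are independent, with densities at most $m^{m/2}$. If the volume bound in (14) holds, then (2) gives
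$$\Pr(a_i\in6\Lambda\mathcal E^\circ)\le(6m/C_2)^m\omega_m^2\le e^{-m}$$
for large $C_2$. The union bound over all pairs is at most
$$2^n\exp\Big(Cm^4\ln m-\frac{mn}{16\Lambda}\Big)=o(1).\qquad∎$$

### C. Two Distant Signals with the Same Bits

Fix $A$ satisfying (9) and Lemma 6. Consider a deterministic scheme with $Q\le\frac m2\log m-3m\log\ln m$ comparisons, and run it on the inputs $A^+y$, $y\in\mathbb R^m$. This divides $\mathbb R^m$ into at most $2^Q$ cells, each defined by $Q$ linear inequalities. For one cell $\mathcal C$, the convex set $\mathcal K=\mathcal C\cap\Lambda^{-1}\mathcal V$ has volume at least $2^{-Q}\operatorname{vol}(\Lambda^{-1}\mathcal V)$.

We have
$$\int\operatorname{vol}\big((\mathcal K-z)\cap(z-\mathcal K)\big)\,dz=2^{-m}(\operatorname{vol}\mathcal K)^2,$$
and the integrand vanishes outside $\mathcal K$. Choose $z\in\mathcal K$ at which it is at least $2^{-m}\operatorname{vol}\mathcal K$. Let $\mathcal P$ be the interior of $\Lambda\big((\mathcal C-z)\cap(z-\mathcal C)\big)$. It is an intersection of at most $Q\le m^2$ symmetric open slabs. Since $(\mathcal K-z)\cap(z-\mathcal K)\subset\Lambda^{-1}\mathcal V$,
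$$\operatorname{vol}(\mathcal P\cap\mathcal V)\ge2^{-m-Q}\operatorname{vol}\mathcal V\ge\big(c(\ln m)^{5/2}/\sqrt m\big)^m .$$
So (11) holds for large $m$.

Let the rows of $F\in\mathbb R^{Q\times n}$ be the measurement vectors used on $\mathcal C$. Let $r_i$ be the orthogonal projection of $e_i$ onto the span of the rows of $A$ and $F$. Since $\sum_i\|r_i\|_2^2\le m+Q\le m^2$, fewer than $n/2$ indices have $\|r_i\|_2>2/m$. We can therefore choose $i$ with $\|r_i\|_2\le2/m$, together with $u\in\mathcal P$ satisfying (12). Define
$$x^\pm=A^+(z\pm u/\Lambda)\pm(e_i-r_i).$$
Both points $z\pm u/\Lambda$ lie in $\mathcal C$, and $F(e_i-r_i)=0$. By induction over the comparisons, $x^+$ and $x^-$ produce the same bits.

Write $x^\pm=\pm e_i+w^\pm$. By (10), $\|w^\pm\|_2\le8/m+2/m\le\epsilon/4$. Moreover,
$$Aw^\pm=z\pm(u/\Lambda-a_i),$$
so (9) and (12) give $\|A^TAw^\pm\|_\infty\le2/\Lambda+\lambda/2\le\lambda$. Hence $x^\pm\in\mathcal T$. Since $\|x^+-x^-\|_2\ge2-\epsilon/2$, the scheme has error greater than $1-\epsilon$ on one of them. ∎

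## VII. Quantization Design: Sparse Signals

### A. Adaptive Quantization

The sparse model of [7] is not convex, but Lemma 1 applies to it directly. Suppose that $\mu\|h\|_2^2\le\|Ah\|_2^2\le\nu\|h\|_2^2$ for all $2K$-sparse $h$, and let $x\in B_2^n$ be $K$-sparse. For $\epsilon\le1$, round $Ax$ to a grid of step $\epsilon\sqrt{\mu/m}$. Two such signals with the same rounding are within $\epsilon$ of each other.

On each support, cover the unit ball by at most $(3\sqrt{\nu/\mu}/\epsilon)^K$ balls of radius $\epsilon\sqrt{\mu/\nu}$. The image of each has radius at most $\sqrt m$ grid steps, so it meets at most $C^m$ grid cells. Hence
$$\log\binom nK+K\log\frac{3\sqrt{\nu/\mu}}\epsilon+Cm$$
deterministic comparisons of the entries of $Ax$ give Euclidean error $\epsilon$.

Theorem 2 applies to the stronger goal of placing *every* threshold within $\epsilon$ of its measurement, as in the first experiment of [7]. Let $A$ be standard Gaussian with at least $K\ln^3K$ rows, where $K$ is large, and let $\epsilon\ge1/K$. Such thresholds determine $x$ to within $2\epsilon$ in the norm $\|A\cdot\|_\infty$ on a known support. So, with high probability over $A$, finding them takes at least
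$$K\log(1/\epsilon)+\tfrac K2\log p(K,\delta)-CK$$
comparisons, even when the support is known.

### B. Computational Issue

Our results count noiseless comparisons only. Lemma 1 requires counting points of $\mathcal Z$, and we claim no polynomial-time implementation. In contrast, the sparse recovery method of [8] is efficient and compares each measurement only once.

## VIII. Conclusion

We determined the worst-case cost of replacing exact linear measurements of a symmetric convex class by comparators with feedback. Beyond the entropy, it is $(\frac12+o(1))\log\min\{m,\ln(m/\delta)\}$ bits per measurement. A fixed matrix with dithered adaptive thresholds attains this cost, and adaptive measurement vectors cannot improve its leading term. It remains open whether, on each individual class, adapting only the thresholds is within a constant factor of full adaptivity.

## References

[1] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

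[2] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 2006.

[3] P. Boufounos and R. Baraniuk, "1-bit compressive sensing," *Proc. CISS*, 2008.

[4] L. Jacques, J. Laska, P. Boufounos and R. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[5] K. Knudson, R. Saab and R. Ward, "One-bit compressive sensing with norm estimation," *IEEE Trans. Inf. Theory*, 2016.

[6] U. Kamilov, A. Bourquard, A. Amini and M. Unser, "One-bit measurements with adaptive thresholds," *IEEE Signal Process. Lett.*, 2012.

[7] J. Fang, Y. Shen and H. Li, "One-bit quantization design and adaptive methods for compressed sensing," arXiv:1304.1969, 2013.

[8] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, 2017.

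[9] E. Candès and J. Romberg, "Encoding the $\ell_p$ ball from limited measurements," *Proc. Data Compression Conf.*, 2006.

[10] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, 1985.

[11] I. Lobel, R. Paes Leme and A. Vladu, "Multidimensional binary search for contextual decision-making," *Oper. Res.*, 2018.

[12] D. Krieg, E. Novak, L. Plaskota and M. Ullrich, "Noisy nonlinear information and entropy numbers," arXiv:2510.23213, 2025.

[13] E. Gilbert and E. Moore, "Variable-length binary encodings," *Bell Syst. Tech. J.*, 1959.

[14] G. Paouris and R. Pathak, "Optimal mean width and metric entropy estimates for convex bodies," arXiv:2607.29522, 2026.

[15] P. Bizeul, "Optimal $MM^*$ bounds for convex bodies," arXiv:2607.29458, 2026.

[16] E. Gluskin, "The diameter of the Minkowski compactum is roughly equal to $n$," *Funct. Anal. Appl.*, 1981.

[17] E. Lutwak and G. Zhang, "Blaschke–Santaló inequalities," *J. Differential Geom.*, 1997.

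[18] J. Traub, G. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[19] S. Artstein-Avidan, A. Giannopoulos and V. Milman, *Asymptotic Geometric Analysis, Part I*, AMS, 2015.

[20] K. Ball, "Volume ratios and a reverse isoperimetric inequality," *J. London Math. Soc.*, 1991.

[21] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

[22] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, 2007.

[23] H. Rosenthal, "On relatively disjoint families of measures, with some applications to Banach space theory," *Studia Math.*, 1970.
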